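\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,ruled]{algorithm2e}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\smin}{s_{\min}}

\title{Query K-means Clustering without the Double Dixie Cup Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit approximate $K$-means clustering with same-cluster queries. Chien, Pan and Milenkovic showed that if the optimal clusters have imbalance $\alpha$, then $O(\frac{\alpha K^3}{\epsilon\delta})$ expected queries give a $(1+\epsilon)$-approximation with probability at least $1-\delta$. Their proof goes through a generalization of the double Dixie cup problem. We prove the theorem in half a page, from the mean of a geometric random variable, the variance of a sample mean, and one application of Markov's inequality. The clusters are sampled one at a time, so there is no maximum of waiting times to estimate and no need for a Chernoff bound or a union bound. The proof gives the smaller query bound $\alpha K^2(\ln K+\lceil\frac{1}{\epsilon\delta}\rceil)$. Separately, we give a direct treatment of the extension to noisy answers and outliers. We recover its query bound when there are few outliers, and show that the bound fails as stated when there are many.
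\end{abstract}

\section{Introduction}
In $K$-means clustering one places $K$ centers so that the total squared distance from the data points to their nearest centers, called the potential, is as small as possible. Heuristics such as Lloyd's algorithm~\cite{lloyd} are in wide use, but the problem is NP-hard to approximate within some constant factor larger than one~\cite{awasthi}.

Ashtiani et al.~\cite{ashtiani} showed that side information can remove this obstacle. Their algorithm may ask an oracle whether two points lie in the same optimal cluster, and it recovers the optimal clustering under a margin condition. Ailon et al.~\cite{ailon} dropped the margin condition and obtained a $(1+\epsilon)$-approximation with $O(K^9/\epsilon^4)$ queries by importance sampling. Gamlath et al.~\cite{gamlath} added a guarantee on the fraction of misclassified points, and Li et al.~\cite{li} allowed the number of clusters to be unknown. Chien, Pan and Milenkovic~\cite{cpm} proved that uniform sampling needs far fewer queries than the method of~\cite{ailon} when no cluster is very small. Their theorem is the subject of this paper.

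\subsection{Our Contributions}
Let $\smin$ be the size of the smallest optimal cluster, and let $\alpha=\frac{n}{K\smin}$ be the imbalance. We give a short proof of the main theorem of~\cite{cpm} (Theorem~1.1 there), in the following sharper form.

\begin{theorem}[Query complexity with noiseless queries]\label{thm:main}
Let $\epsilon,\delta\in(0,1)$, and consider $n$ points in $\mathbb{R}^d$ whose unique optimal $K$-clustering has imbalance $\alpha\in[1,\frac nK]$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} outputs $K$ centers whose potential is at most $1+\epsilon$ times the optimum. The algorithm does not need to know $\alpha$. Its expected number of queries is at most
\[
 Q_0=\alpha K^2\Big(\ln K+\Big\lceil\frac1{\epsilon\delta}\Big\rceil\Big)\le\frac{2\alpha K^3}{\epsilon\delta},
\]
and its expected running time, including the assignment of all points to centers, is $O(Kdn+Q_0)$.
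\end{theorem}

The explicit bound in~\cite{cpm} is $2\alpha K^2(\ln K+\frac{K\ln2}{\epsilon\delta})$. For example, with $\alpha=1$, $K=10$ and $\epsilon=\delta=0.2$, it is about $35{,}100$, whereas $Q_0$ is about $2{,}730$.

The proof in~\cite{cpm} asks every center to be accurate with probability $1-\delta/K$, which takes $\frac{K}{\epsilon\delta}$ samples per cluster. All clusters are filled from one stream of samples, at up to $K$ queries per sample. The length of the stream is then a maximum of $K$ dependent waiting times, as in the double Dixie cup problem~\cite{newman}. It is estimated by Poissonization, followed by a moment generating function bound on a maximum of Erlang variables.

Two changes remove this analysis. First, only the total potential matters, so we add up the expected errors of the clusters before applying Markov's inequality. Then $\lceil\frac1{\epsilon\delta}\rceil$ samples per cluster suffice. Second, we give each cluster its own stream and discard whatever falls outside it. This wastes samples, but testing membership in a single cluster takes one query instead of $K$. The total cost is now a sum of geometric waiting times, and linearity of expectation applies.

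Theorem~1.2 of~\cite{cpm} extends the main theorem to noisy answers and outliers. For completeness we treat this setting too; the proof of Theorem~\ref{thm:main} does not depend on it.

\begin{theorem}[Query complexity with noisy queries and outliers]\label{thm:noisy}
There is an absolute constant $c_0$ with the following property. Let $\epsilon,\delta\in(0,1)$, let a fraction $p_o$ of the $n$ points be outliers, and let the oracle err with probability $p_e<\frac12$. Put
\[
 \lambda=1-2p_e,\quad p=\frac{\smin}{n},\quad h=K+\Big\lceil\frac{p_o}{p}\Big\rceil,\quad
 L=\ln\frac{2}{p\lambda\epsilon\delta},\quad s=\Big\lceil\frac{c_0hL}{\lambda^4}\Big\rceil.
\]
If $\smin\ge s$, then with probability at least $1-\delta$, Algorithm~\ref{alg:noisy} outputs $K$ centers whose potential on the non-outliers is at most $1+\epsilon$ times the optimum. It makes
\[
 Q=O\Big(\frac{h^3L^2}{p\lambda^8}+\frac{KhL}{p\lambda^4\epsilon\delta}\Big)
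\]
queries and runs in time $O(Kdn+Q+Kh^5L^{5/2}\lambda^{-10})$.
\end{theorem}

With $O(K\smin)$ outliers, and in particular with none, this gives the query bound in the detailed version of that theorem, stated in the supplement of~\cite{cpm} (see Remark~\ref{rem:compare}). With more outliers our bound is weaker, so we do not prove Theorem~1.2 of~\cite{cpm} as printed. Proposition~\ref{prop:lower} shows that the printed bound is false in that generality.

We close with the origin of the ideas. The variance computation is due to Inaba et al.~\cite{inaba}. The shortest earlier route to the noiseless theorem that we know of is the analysis of one mini-batch $K$-means step by Chen et al.~\cite[Theorem~2.1 and Corollary~B.1]{chen}, who already apply Markov's inequality to the summed error. They do not discuss same-cluster queries, but labelling their batch with the oracle gives the order of $Q_0$ for $\delta=0.1$ and known $\alpha$. We therefore do not claim that this order is new. Their batch contains a random, possibly zero, number of points from each cluster. To handle this, they split each error into a random scale factor and a centered sum, control the scale factors by Chernoff bounds, and take a union bound. Sampling one cluster at a time needs none of these steps.

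Rejecting points of clusters that already have a representative is a step of the query version of $K$-means++ in~\cite{ailon}. The first phase of Algorithm~\ref{alg:noisy} is a variant of the method of Mazumdar and Saha~\cite{ms}; the proof in~\cite{cpm} quotes their theorem, while we prove what we need. Proposition~\ref{prop:lower} uses the counting argument of R\'acz and Schiffer~\cite{racz} for planted cliques, applied to a Reed--Solomon code.

\section{Background and Problem Formulation}
For a set $\X\subset\mathbb{R}^d$ of $n$ points and centers $\mathbf C=\{c_1,\dots,c_K\}$, the potential is
\[
 \phi(\X;\mathbf C)=\sum_{x\in\X}\min_{c\in\mathbf C}\|x-c\|^2 .
\]
Let $\phi^*$ be its minimum, attained by centers $c_1^*,\dots,c_K^*$ with clusters $\Cl_1^*,\dots,\Cl_K^*$. Write
\[
 n_i=|\Cl_i^*|,\qquad \phi_i=\sum_{x\in\Cl_i^*}\|x-c_i^*\|^2,\qquad\text{so that}\quad \phi^*=\sum_i\phi_i .
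\]
Each $c_i^*$ is the mean of $\Cl_i^*$, since otherwise moving it to the mean would lower the potential.

\begin{definition}[Imbalance]
The imbalance is $\alpha=\frac{n}{K\smin}$, where $\smin=\min_in_i$. Thus $n/n_i\le\alpha K$ for every $i$.
\end{definition}

A \emph{query} names two distinct points, and the oracle answers ``same'' or ``different'' according to the optimal clustering. A point compared with itself counts as ``same''. A \emph{draw} is a uniformly random point of $\X$, independent of all earlier choices. Points are handled by their indices, and a draw, a query or an arithmetic operation takes unit time.

We use the centroid lemma of~\cite{inaba} in a form that covers all clusters at once. All proofs, including the proof of this lemma, are in the Supplement.

\begin{lemma}[Joint centroid lemma]\label{lem:centroid}
Suppose that each $c_i$ is the mean of $m$ independent uniform points of $\Cl_i^*$. Then, for every $\epsilon>0$,
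\[
 P\{\phi(\X;\mathbf C)>(1+\epsilon)\phi^*\}\le\frac1{\epsilon m}.
\]
No independence between different centers is required.
\end{lemma}

The rest of this section concerns only the extensions, and follows the formal model in~\cite[Section~2]{cpm}. The set $\X$ consists of $p_on$ outliers and a set $\X_t$ of other points. The potential, the optimal clusters and the imbalance refer to $\X_t$, so that $p=\smin/n=\frac{1-p_o}{\alpha K}$. The correct answer to a query involving an outlier is ``different''. The noisy oracle flips the correct answer to each unordered pair, including pairs with outliers, independently with probability $p_e$. Repeating a query does not change its answer.

\begin{definition}[Separation~\cite{cpm}]
The outliers are $\Gamma(\xi)$-separated if, for every outlier $x$ and every $i$,
\[
 \|x-c_i^*\|>\max_{y\in\Cl_i^*}\|y-c_i^*\|+\sqrt{\xi\phi_i/n_i}.
\]
\end{definition}
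Theorem~\ref{thm:noisy} does not assume separation.

\section{Algorithmic Solutions}
The noiseless algorithm finds one representative of each cluster, and then samples each cluster by rejection.

\begin{algorithm2e}[ht]
\caption{Noiseless Query $K$-means, One Cluster at a Time}\label{alg:main}
\DontPrintSemicolon
\KwIn{$\X$, $K$, $\epsilon$, $\delta$ and a noiseless oracle. Put $m=\lceil\frac1{\epsilon\delta}\rceil$.}
\KwOut{The centers $\mathbf C=\{c_1,\dots,c_K\}$.}
\textbf{Phase 1.} For $i=1,\dots,K$: draw points until one is ``different'' from each of $r_1,\dots,r_{i-1}$, and call it $r_i$.\;
\textbf{Phase 2.} For $i=1,\dots,K$: draw points, comparing each with $r_i$ only, until $m$ draws have been answered ``same''. Let $c_i$ be the mean of these $m$ draws.\;
\end{algorithm2e}

The following standard fact about rejection sampling takes the place of the double Dixie cup bound.

\begin{lemma}[Waiting lemma]\label{lem:wait}
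Let $A\subseteq\X$ be nonempty. In an infinite sequence of draws, those that fall in $A$ are independent and uniform on $A$. The expected number of draws up to and including the $m$th of them is $mn/|A|$.
\end{lemma}

With noisy answers, each representative is replaced by a committee of $s$ points from one cluster. Put $Z(x,x)=1$. For $x\ne y$, put $Z(x,y)=(1-p_e)/\lambda$ if the answer is ``same'' and $Z(x,y)=-p_e/\lambda$ otherwise. Then $\E Z(x,y)$ is $1$ if the correct answer is ``same'' and $0$ otherwise. For $W,R\subseteq\X$, define
\[
 G_W(x,y)=\sum_{z\in W}Z(x,z)Z(z,y),\qquad F_R(y)=\sum_{r\in R}Z(y,r).
\]
We say that $R$ \emph{accepts} $y$ if $F_R(y)>s/2$. In Algorithm~\ref{alg:noisy}, sets are ordered by index, ties are broken by least index, and the run aborts if a step cannot be carried out.

\begin{algorithm2e}[ht]
\caption{Noisy Query $K$-means with Outliers}\label{alg:noisy}
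\DontPrintSemicolon
\KwIn{$\X$, a noisy oracle and the parameters of Theorem~\ref{thm:noisy}. Put $m=\lceil\frac2{\epsilon\delta}\rceil$, $w=5hs$ and $T=\lceil2(m+s)/p\rceil$.}
\KwOut{The centers $\mathbf C=\{c_1,\dots,c_K\}$.}
\textbf{Phase 1.} Put each point in a pool $V$ independently with probability $\min\{1,2s/\smin\}$. Abort if $|V|>4s/p$.\;
\For{$i=1,\dots,K$}{
 Let the window $W$ be the first $\min\{w,|V|\}$ points of $V$.\;
 Join distinct $x,y\in W$ by an edge if $G_W(x,y)>s/2$.\;
 Let $R_i$ be the first $s$ points of the largest connected component.\;
 Delete from $V$ every point that $R_i$ accepts.\;
}
\textbf{Phase 2.} Make $T$ draws. For each $i$, let $c_i$ be the mean of the first $m$ draws that $R_i$ accepts.\;
\end{algorithm2e}

\clearpage
\appendix
\section*{Supplement}
\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Lemma~\ref{lem:centroid}]
A uniform point of $\Cl_i^*$ has mean $c_i^*$ and mean squared deviation $\phi_i/n_i$. By independence, $c_i$ has mean $c_i^*$ and mean squared deviation $\phi_i/(mn_i)$. Serving $\Cl_i^*$ by $c_i$ gives
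\[
 \E\,\phi(\X;\mathbf C)\le\sum_{i}\sum_{x\in\Cl_i^*}\E\|x-c_i\|^2
 =\sum_i\sum_{x\in\Cl_i^*}\Big(\|x-c_i^*\|^2+\frac{\phi_i}{mn_i}\Big)=\phi^*+\frac{\phi^*}{m}.
\]
Apply Markov's inequality to the nonnegative variable $\phi(\X;\mathbf C)-\phi^*$. (If $\phi^*=0$, this variable vanishes almost surely.)
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wait}]
The first draw in $A$ occurs at time $t$ and equals a given $a\in A$ with probability $(1-|A|/n)^{t-1}/n$. So its value is uniform on $A$, and its time is geometric with mean $n/|A|$. The later draws form an independent copy of the sequence, and the argument repeats.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Approximation.} Phase~1 returns one point of each cluster. Condition on its outcome, and number the clusters so that $r_i\in\Cl_i^*$. By Lemma~\ref{lem:wait}, $c_i$ is the mean of $m$ independent uniform points of $\Cl_i^*$. By Lemma~\ref{lem:centroid}, the failure probability is at most $\frac1{\epsilon m}\le\delta$.

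\emph{Queries.} When $j$ clusters still lack a representative, they hold at least $j\smin$ points. By Lemma~\ref{lem:wait}, the next representative takes at most $\alpha K/j$ draws in expectation, at no more than $K-j$ queries each. In Phase~2, each cluster takes $mn/n_i\le\alpha Km$ draws in expectation, at one query each. The expected total is at most
\[
 \alpha K\sum_{j=1}^K\frac{K-j}{j}+\alpha K^2m=\alpha K^2\Big(\sum_{j=2}^K\frac1j+m\Big)\le\alpha K^2(\ln K+m)=Q_0 .
\]
Moreover, $\ln K+m\le K+\frac1{\epsilon\delta}\le\frac{2K}{\epsilon\delta}$.

\emph{Time.} The draws and comparisons take expected time $O(Q_0)$. If we record how often each point is kept in Phase~2, all the means can be computed in time $O(dn)$. Assigning the points to their nearest centers takes time $O(Kdn)$.
\end{proof}

\begin{remark}
The single stream of~\cite{cpm} can also be analyzed with these two lemmas, once the quota is lowered to $m=\lceil\frac1{\epsilon\delta}\rceil$ and only the first $m$ draws of each cluster are averaged. Bounding the largest waiting time by the sum of all $K$ gives at most $\alpha K^2m$ expected draws, and hence $\alpha K^3m$ expected queries. This estimate is set aside as too loose in~\cite{cpm}, where the quota is $K$ times larger.
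\end{remark}

\section{Extensions}
\subsection{Proof of Theorem~\ref{thm:noisy}}
We use three standard facts.
\begin{itemize}
\item Chernoff bounds~\cite{mu}: a binomial variable $Y$ satisfies $P\{Y\le\mu/2\}\le e^{-\mu/8}$ if $\E Y\ge\mu$, and $P\{Y\ge2\mu\}\le e^{-\mu/3}$ if $\E Y\le\mu$.
\item Hoeffding's inequality~\cite{hoeffding}: if $Y$ is a sum of at most $w$ independent variables, each confined to an interval of length $b$, then $P\{|Y-\E Y|\ge t\}\le2e^{-2t^2/(wb^2)}$.
\item Two $w\times w$ matrices can be multiplied in time $O(w^{5/2})$~\cite{cw}.
\end{itemize}

\begin{proof}
\emph{Sampling.} Extend the $T$ draws to an infinite sequence, and let $\mathbf C'$ consist of the means of the first $m$ draws from each cluster. By Lemmas~\ref{lem:wait} and~\ref{lem:centroid}, $\mathbf C'$ is a $(1+\epsilon)$-approximation on $\X_t$ with probability at least $1-\delta/2$. It suffices to show that the algorithm outputs $\mathbf C'$ with probability at least $1-\delta/2$.

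By the Chernoff bounds and $\smin\ge s$, the following hold except with probability $(2K+2)e^{-s/4}$. The pool has at most $4s/p$ points, at most $4hs$ outliers, and at least $s$ points of every cluster; and the $T$ draws include at least $m$ from every cluster. Fix such a pool and such draws.

\emph{A reference run.} A \emph{class} is a cluster or a single outlier. Run the algorithm with each $Z(x,y)$ replaced by its expectation. Then $G_W(x,y)$ is $0$ if $x$ and $y$ lie in different classes, and otherwise counts the points of their class in $W$. If $R$ consists of $s$ points of one cluster, then $F_R$ equals $s$ on that cluster and $0$ elsewhere.

Suppose that the first $i-1$ rounds have deleted exactly $i-1$ clusters from the pool. Then $W$ contains $s$ points of some cluster: either $|W|=w$, and $W$ has at least $hs\ge Ks$ non-outliers, or $W$ is the whole remaining pool. The graph on $W$ has the following property:
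\begin{center}
$(*)$\quad no edge joins two classes, and every class with at least $s$ points in $W$ spans a clique.
\end{center}
Hence $R_i$ consists of the first $s$ points of the largest class in $W$, and round $i$ deletes exactly one more cluster. By induction, the reference run outputs $\mathbf C'$.

\emph{Noise.} The windows and committees of the reference run do not depend on the noise. Evaluate each of its sums $G_W(x,y)$ and $F_R(y)$ with the true $Z$. In $G_W(x,y)$, merge the terms $z=x$ and $z=y$ into $2Z(x,y)$, so that no pair occurs in two terms. Each sum now has its reference value as its mean. It has at most $w$ independent terms, each in an interval of length $2/\lambda^2$. So it deviates by $s/2$ or more with probability at most
\[
 2e^{-\lambda^4s^2/(8w)}\le2e^{-c_0L/40}.
\]
If no sum deviates this much, then $(*)$ and all acceptance decisions are preserved. By induction on the rounds, the actual run then has the same windows, committees and output as the reference run.

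There are at most $K(w^2+4s/p+T)$ sums. Put $u=e^L\ge2$. Since $Kp+p_o\le1$, we have $K\le h\le2/p\le u$. Also $L\le u$, $1/\lambda\le u$ and $m\le2u$, so the number of sums is $O(c_0^2u^{15})$. Including the sampling step, the output differs from $\mathbf C'$ with probability $O(c_0^2u^{15-c_0/40})$. For a large absolute constant $c_0$, this is at most $1/u\le\delta/2$.

\emph{Cost.} A point that enters the window stays there until it is deleted. It is compared with at most $w$ other points on entry, and these answers are stored. The windows thus use at most $4sw/p$ queries, and the acceptance tests use at most $Ks(4s/p+T)$. Hence
\begin{equation}\label{eq:Q}
 Q=O\big(s(hs+Km)/p\big),
\end{equation}
which is the stated bound. In each round, $G_W$ is obtained by squaring a matrix of order at most $w=O(h^2L/\lambda^4)$. Averaging with multiplicities and assigning the points take time $O(Kdn)$. The total time is $O(Kdn+Q+Kw^{5/2})$.
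\end{proof}

\begin{remark}\label{rem:compare}
The detailed statement in the supplement of~\cite{cpm} gives $O(MK^2\lambda^{-4}\ln M)$ queries, for a sample size $M$ that satisfies
\[
 pM=\Omega\Big(\frac K{\lambda^4}\ln\frac{2\alpha K}{\lambda}+\frac1{\epsilon\delta}\Big).
\]
(The version in their introduction omits the dependence of $\ln M$ on $\epsilon$.) Suppose that there are $O(K\smin)$ outliers, so that $h=O(K)$ and $1-p_o=\Omega(1)$. The inequality $a\ln b\le a\ln a+b$, with $a=K\lambda^{-4}$ and $b=\frac1{\epsilon\delta}$, shows that $s+m=O(pM)$. Also $L=O(\ln M)$. So \eqref{eq:Q} gives $Q=O(KsM)=O(MK^2\lambda^{-4}\ln M)$. Our running time is within the bound $O(Kdn+\frac{K^5L^3}{p\lambda^{10}\epsilon\delta})$ of their Theorem~1.2. Finally, their algorithm samples $M$ points without replacement and so presupposes $\smin\ge pM$. Up to a constant factor, this implies our hypothesis $\smin\ge s$.
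\end{remark}

\subsection{Clustering with Many Outliers}
For fixed $K$ and $\delta$, with $p_e=0$ and $p_o<\frac12$, Theorem~1.2 of~\cite{cpm} asserts that $O(\frac\alpha\epsilon\ln^2\alpha)$ queries suffice as $\alpha$ grows. On the instances below this is $O(q^3\ln^2q)$.

\begin{proposition}\label{prop:lower}
For every prime $q\ge5$ there is a family of instances with $K=2$, $\alpha=\frac{q^2+1}2$, $p_o<\frac12$, a noiseless oracle and $\Gamma(\frac1{4q^2})$-separated outliers, on which $\Omega(q^4)$ queries are needed to find a $(1+\frac1{4q})$-approximation with probability $\frac12$.
\end{proposition}

\begin{proof}
Identify each polynomial of degree at most $3$ over $\mathbb F_q$ with the indicator vector of its graph. This gives a set $U$ of $q^4$ vectors, each made of $q$ blocks of length $q$. A \emph{candidate} is the set of the $q^2$ polynomials that take given values at two given arguments. There are $N=\binom q2q^2$ candidates. Two distinct polynomials agree at no more than three arguments, so they lie together in at most three candidates.

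By interpolation, the mean $\mu_S$ of a candidate $S$ is a standard basis vector in the two prescribed blocks and $(\frac1q,\dots,\frac1q)$ in the others. The squared distance to $\mu_S$ is therefore $\sigma^2=(q-2)(1-\frac1q)$ on $S$, and at least $\sigma^2+2>\sigma^2(1+\frac1{2q})^2$ on $U\setminus S$. The means of distinct candidates are at squared distance at least $2(1-\frac1q)>1$.

Add a set $B$ of $q^4$ points, sufficiently far from $U$, whose potential about its mean is at most $1$. Choose a candidate $S$ uniformly at random, and declare $U\setminus S$ to be the outliers. The unique optimal clustering is $\{B,S\}$, the parameters are as stated, and $\phi^*\le q^2\sigma^2+1\le q^3$. In a $(1+\frac1{4q})$-approximation, one center serves $B$ and the other, say $c$, serves $S$. Its excess cost satisfies $q^2\|c-\mu_S\|^2\le\phi^*/(4q)$, so $\|c-\mu_S\|\le\frac12$. Hence a given pair of centers succeeds for at most two candidates.

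Take an algorithm that makes at most $Q$ queries, and fix its random choices. Answer ``different'' to every query inside $U$; the other answers do not depend on $S$. This run agrees with the true run for all but at most $3Q$ candidates. The success probability is thus at most $(3Q+2)/N$, which forces $Q=\Omega(q^4)$. The same holds for the expected number of queries, since stopping at four times the expectation lowers the success probability by at most $\frac14$.
\end{proof}

\begin{remark}
The bound in~\cite{cpm} does not depend on the separation parameter $\xi$. Proposition~\ref{prop:lower} does not exclude a version whose constants depend on $\xi$.
\end{remark}

\end{document}
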